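# Simultaneous Information-Anchoring: Lower Bounds and a Matching Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cro, Carpenter and Kenward call a sensitivity analysis *information-anchored* if missing data cost it the same share of information as they cost the primary analysis. Their theory concerns one treatment effect. We show that for two or more effects no covariance matrix, however obtained, anchors every contrast, except in two degenerate cases. For two effects we find the smallest possible error exactly. An explicit combining rule meets this bound for any number of effects, and its error is always within a factor 4.24 of the best possible. We then consider large trials with normal outcomes, dropout completely at random and fixed post-deviation shifts. With dropout just before the last visit only, no method reduces the simultaneous error of Rubin's rules for the $\delta$-method by a factor of four, and a modified imputation attains the optimum. If responder endpoints with arbitrary thresholds are also admitted then, under a mild condition on the means, the smallest error does not vanish as the shift tends to zero. Finally, with known covariance, the usual non-ignorable selection models are strictly information-positive.

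## 1. Introduction

When patients leave a longitudinal trial, the primary analysis must rest on an assumption that the data cannot check, usually missing at random (MAR). Sensitivity analyses replace this assumption by others. In doing so they may change the reported precision as well as the estimate.

Cro, Carpenter and Kenward (2019), henceforth CCK, proposed to control this by holding the proportion of lost information fixed. They argued that controlled multiple imputation (MI) with Rubin's rules does so approximately, and noted that the anchored variance can also be computed directly. Anchoring is meant to reassure two parties: the regulator that no information has been added, and the sponsor that none has been removed.

A trial report, however, seldom contains one number. It gives effects at several visits, their differences and averages, and responder rates. We ask whether both reassurances can hold for all of these at once.

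A small example shows the difficulty. Each of $n$ patients is to provide two independent measurements of unit variance. The second is missing completely at random for half of them. The sensitivity assumption raises the missing values by 2, so that the second measurement has variance 2. The anchored variance is the full-data variance under this assumption, multiplied by the inflation seen in the primary analysis. In units of $1/n$ it is
$$1\ \text{ for the first mean},\qquad 2\times2=4\ \text{ for the second},\qquad 3\times\tfrac32=4.5\ \text{ for their sum and for their difference}.$$
For any two random variables, the variances of the sum and the difference add up to twice the total of the separate variances. Here that would require $9=10$. So no pair of estimators, no posterior distribution and no set of imputations is anchored for all four quantities.

This paper has two aims:

1. to determine how close any method can come to anchoring a whole family of estimands; and
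2. to compare Rubin's rules with this limit, and to construct an imputation procedure that reaches it.

Section 2 defines the error of simultaneous anchoring. Section 3 contains the main results, and Section 4 treats selection models. Section 5 evaluates the bounds for the simulation design of CCK. Section 6 discusses related work.

## 2. Simultaneous Information-Anchoring

Let the estimand be a vector $\theta\in\mathbb R^d$. We call any $x^T\theta$ with $x\ne0$ a *contrast*, and write $M(x)=x^TMx$ for a symmetric matrix $M$. Three positive definite covariance matrices are given:

- $P$, from the primary analysis of the observed data;
- $F$, from full data generated under the primary assumption;
- $S$, from full data generated under the sensitivity assumption.

For the contrast $x$, the anchored variance of CCK is
$$V_{\rm anch}(x)=\frac{P(x)\,S(x)}{F(x)}.\tag{1}$$

Suppose that the sensitivity analysis reports a non-zero positive semi-definite matrix $Q$. It may come from Rubin's rules, a likelihood, a posterior distribution, resampling or any other source. Put $r_Q(x)=Q(x)/V_{\rm anch}(x)$. In the terms of CCK, the analysis of $x$ is information-*positive* if $r_Q(x)<1$, *anchored* if $r_Q(x)=1$ and *negative* if $r_Q(x)>1$. We define its **anchoring defect** as
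$$\operatorname{def}(Q)=1-\frac{\inf_x r_Q(x)}{\sup_x r_Q(x)}.\tag{2}$$

An analysis that is never information-positive must, for some contrast, discard at least this fraction of the anchored information. One that is never information-negative must understate some anchored variance by at least this fraction. Rescaling $Q$ moves the error between regulator and sponsor, but leaves the defect unchanged.

The bounds involve two numbers,
$$\kappa=\frac{\max_x P(x)/F(x)}{\min_x P(x)/F(x)},\qquad \tau=\frac{\max_x S(x)/F(x)}{\min_x S(x)/F(x)}.$$
These are the ratios of the extreme eigenvalues of $F^{-1}P$ and of $F^{-1}S$. The first measures how unevenly the missing data affect different contrasts. The second does the same for the sensitivity assumption. Set
$$\varepsilon=\varepsilon(\kappa,\tau)=\frac{(\kappa-1)(\tau-1)}{(1+\sqrt{\kappa\tau})^2}.\tag{3}$$

## 3. Theory for Simultaneous Anchoring

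### 3.1 Theoretical Results

Proposition 1 gives $P$, $F$ and $S$ for a longitudinal trial. Theorem 1 bounds the smallest defect for arbitrary matrices, and two corollaries apply it to controlled MI. Theorem 2 adds responder endpoints.

#### Trial Data

There are $n$ patients in each of a reference arm ($z=0$) and an active arm ($z=1$). Each has a baseline value $Y_1$ and on-treatment outcomes $Y=(Y_2,\dots,Y_J)^T$, with $J\ge3$. These are jointly normal, with the same non-singular covariance matrix and the same baseline mean in both arms. Write $\mu_z$ for the mean of $Y$ in arm $z$. Let $\Omega=LL^T$ be its covariance given baseline, with $L$ lower triangular.

Dropout is monotone and completely at random. A patient in arm $z$ is observed at visit $j$ with probability $p_{z,j}$, where $0<p_{1,j}\le p_{0,j}$. This covers both a complete reference arm and equal dropout in the two arms.

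The primary assumption is MAR. The sensitivity assumption adds to each active patient's outcomes a vector $D$, which is determined by the time of deviation and is zero before it. This is the controlled model of CCK. It includes the $\delta$-method and the reference-based assumptions of Carpenter, Roger and Kenward (2013).

The estimand is the vector of effects at visits $2,\dots,J$, and full data are analysed by ANCOVA on baseline. All variances are multiplied by $n$. Limits are taken as $n$ and the number of imputations grow, with the possible values of $D$ fixed.

**Proposition 1.** *In this trial the limiting matrices are*
$$F=2\Omega,\qquad P=L\operatorname{diag}\!\left(p_{0,j}^{-1}+p_{1,j}^{-1}\right)L^T,\qquad S=2\Omega+\operatorname{cov}(D).$$
*For the $\delta$-method with fixed offsets, Rubin's covariance matrix tends to $T=S+P-F$. Hence*
$$r_T(x)=1-\left\{1-\frac{F(x)}{P(x)}\right\}\left\{1-\frac{F(x)}{S(x)}\right\}\le1.\tag{4}$$

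**Proof:** Appendix B.1. $\square$

The shortfall in (4) corresponds to the second error term in Theorem 1 of CCK. For one contrast it can be removed by reporting (1) instead. We now determine how much of it can be removed for all contrasts together.

Let $a=\frac12\log\kappa$ and $b=\frac12\log\tau$. Let $\alpha$ be the geometric mean of the largest and smallest eigenvalues of $F^{-1}P$, and let $\beta$ be the same quantity for $F^{-1}S$. Define
$$Q^*=\frac{\beta\cosh(a)\,P+\alpha\cosh(b)\,S+\tfrac12\left(PF^{-1}S+SF^{-1}P\right)-\alpha\beta F}{1+\cosh(a-b)}.\tag{5}$$
When $d=1$ this reduces to (1).

**Theorem 1.** *Let $P$, $S$ and $F$ be any positive definite $d\times d$ matrices, with $d\ge2$.*

*(a) For every contrast,*
$$V_{\rm anch}(x)\le Q^*(x)\le\frac{V_{\rm anch}(x)}{1-\varepsilon}.$$
*So $Q^*$ is positive definite, is never information-positive, and has defect at most $\varepsilon$.*

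*(b) If $d=2$, there are four contrasts $x_1,\dots,x_4$ such that every positive semi-definite $Q$ satisfies*
$$\min_i r_Q(x_i)\le(1-\varepsilon)\max_i r_Q(x_i).$$
*The smallest defect is therefore exactly $\varepsilon$.*

*(c) For every $d\ge2$, the smallest defect lies between $(\sqrt5-2)\varepsilon$ and $\varepsilon$. In particular, all contrasts can be anchored if and only if $P$ or $S$ is a multiple of $F$.*

**Proof:** Appendix B.2. $\square$

Part (b) holds for every triple of $2\times2$ matrices, whatever the relative position of their eigenvectors. Applying it to a two-dimensional subspace shows that, in any dimension, no bound depending only on $\kappa$ and $\tau$ improves on (a).

**Corollary 1.** *In the trial above, suppose that all dropout occurs between the last two visits. Let a proportion $\pi\in(0,1)$ of the active arm drop out, with final outcomes shifted by $\delta\ne0$. Put $s^2=\operatorname{var}(Y_J\mid Y_1,\dots,Y_{J-1})$. Then*
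$$\kappa=\frac12\left(\frac1{p_{0,J}}+\frac1{1-\pi}\right),\qquad \tau=1+\frac{\pi(1-\pi)\delta^2}{2s^2},$$
*and the smallest defect is exactly $\varepsilon$, for every $J\ge3$. For the $\delta$-method, Rubin's rules have*
$$\operatorname{def}(T)=\left(1+\frac1{\sqrt{\kappa\tau}}\right)^2\varepsilon<4\varepsilon.\tag{6}$$

**Proof:** The last entry of $L^Tx$ is $sx_J$, so $w=2s^2x_J^2/F(x)$ takes every value in $[0,1]$. By Proposition 1,
$$P(x)/F(x)=1+(\kappa-1)w,\qquad S(x)/F(x)=1+(\tau-1)w,$$
with $\kappa$ and $\tau$ as stated. The plane spanned by a contrast with $w=0$ and one with $w=1$ has the same $\kappa$ and $\tau$ as the whole space. Theorem 1(a) and (b) then give the smallest defect. By (4), $r_T$ decreases from 1 at $w=0$ to $1-(\kappa-1)(\tau-1)/(\kappa\tau)$ at $w=1$. Comparison with (3) gives (6). $\square$

The factor 4 is approached as dropout becomes rare. The available improvement can be obtained within MI.

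**Corollary 2.** *Consider the $\delta$-method in the trial above, with any number of dropout times. After the modification in Appendix A, Rubin's covariance matrix tends to $Q^*$.*

**Proof:** By (4) and Theorem 1(a), $R=Q^*-T$ is positive semi-definite.

Suppose that $p_{1,j}=1$, so that nothing is imputed at visit $j$, and let $e_j$ be the corresponding coordinate vector. The matrices $P-F$ and $S-F$ are positive semi-definite, and their forms vanish at $e_j$. Hence $Pe_j=Se_j=Fe_j$, $\alpha=e^a$ and $\beta=e^b$. Substitution in (5) gives $Q^*(e_j)=F(e_j)=T(e_j)$. Thus the rows and columns of $R$ vanish at all such visits.

The algorithm's estimate of $R$ is consistent, because (5) is continuous in $(P,S,F)$. At any other visit $j$, consider the indicator that a patient is active and imputed. Its ANCOVA treatment coefficient tends to $1-p_{1,j}$. Step 4 therefore changes the $k$th estimate at that visit by $\zeta_{k,j}\{1+o_p(1)\}$.

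These changes are drawn independently with mean zero, so they add $R$ to the limiting between-imputation covariance. They are $O_p(n^{-1/2})$, so they leave the limiting within-imputation covariance unchanged. $\square$

#### Responder Endpoints

So far the smallest defect is of order $\delta^2$ for small shifts. This changes when responder rates are also reported.

Let $\mathcal G$ be the linear span of $Y_2,\dots,Y_J$ and all indicators $1\{u^TY>t\}$. We identify functions that differ almost surely by a constant. For an endpoint $g\in\mathcal G$, the full-data ANCOVA variance is
$$F(g)=\min_c\sum_{z}\operatorname{var}_z(g-cY_1).$$
The variance $S(g)$ is the same expression under the sensitivity assumption. Both are positive definite quadratic forms.

For the primary analysis we allow any quadratic form $P$ that extends the matrix in Proposition 1 and satisfies $F\le P\le CF$ for a constant $C$. One example is
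$$P(g)=F(g)+\sum_z\sum_{j=2}^J\left(p_{z,j}^{-1}-1\right)E_z(m_{z,j}-m_{z,j-1})^2,\qquad m_{z,j}=E_z(g\mid Y_1,\dots,Y_j),\tag{7}$$
for which $C=1/p_{1,J}$ suffices. This is the variance obtained by augmented inverse probability weighting with correct conditional means (Robins, Rotnitzky and Zhao, 1995).

The defect of a positive semi-definite quadratic form $Q$ on $\mathcal G$ is again given by (2). Let $\kappa_{\mathcal G}$ be the ratio of the supremum to the infimum of $P/F$ over $\mathcal G$, so that $\kappa_{\mathcal G}\ge\kappa$.

**Theorem 2.** *Consider the trial above.*

*(a) Suppose that, with positive probability, $\mu_1+D$ lies outside the line segment joining $\mu_0$ and $\mu_1$. Then the smallest defect over $\mathcal G$ is exactly $1-1/\kappa_{\mathcal G}$. It is attained by $Q=S$.*

*(b) In the setting of Corollary 1, let $\mu_0=\mu_1$ and $\delta>0$, and let $P$ be given by (7). Write $A_j=\{Y_j>t_j\}$. Then every $Q$ has defect at least $1-1/\kappa$ on the binary endpoints $A_J$, $A_2\cup A_J$ and $A_2\setminus A_J$ alone, as the thresholds vary.*

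**Proof:** Appendix B.3. $\square$

The condition in (a) holds for every non-zero shift if $\mu_0=\mu_1$. It also holds for every non-zero shift if treatment has an effect at some visit before the deviation concerned.

The bound does not involve the size of the shift. Suppose that the first follow-up visit is complete, and that each arm eventually loses a proportion $\pi$. Then $\kappa=1/(1-\pi)$, and every method has defect at least $\pi$. With no shift at all, $Q=P$ has defect zero. The smallest defect is thus discontinuous at MAR. Moreover, the optimal choice $Q=S$ makes no use of the primary analysis.

### 3.2 Further Comments

(a) *Separate estimators.* CCK note that noise can be added to an estimator to give it the anchored long-run variance. Doing this separately for each contrast does not escape Theorem 1. Let $d=2$, and suppose that unbiased estimators of $x_1^T\theta,\dots,x_4^T\theta$ each have the anchored variance. Their best linear unbiased combination has a covariance matrix $Q$ with $r_Q(x_i)\le1$ for all $i$. By Theorem 1(b), $r_Q(x_i)\le1-\varepsilon$ for some $i$. So, when $\varepsilon>0$, the four estimates are jointly information-positive.

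(b) *Shrinking shifts.* For reference-based methods, CCK let treatment effects shrink at rate $n^{-1/2}$. Then $\tau-1$ and $\varepsilon$ are $O(n^{-1})$, in agreement with their remainder term. For fixed shifts, the gap between the unscaled variances tends to zero only as fast as the variances themselves.

(c) *A single estimand.* Nothing here prevents the anchoring of one pre-specified contrast, or of a linearly independent set of contrasts.

(d) *Extreme thresholds.* Theorem 2 lets $n$ grow first and then uses thresholds far in the tails. It rules out a guarantee that is uniform over endpoints. It does not say that a typical responder analysis is badly anchored.

#### Summary

Simultaneous anchoring is possible only if the missing data, or the sensitivity assumption, rescale the variances of all contrasts equally. Otherwise every method has a defect of order $\varepsilon$ or more, and (5) has defect at most $\varepsilon$.

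## 4. Class-2 Sensitivity Analyses

In a class-2 analysis the model is refitted under each sensitivity assumption. Theorem 1 applies to such analyses too, but its lower bound is zero when $S=F$. CCK suggest that the selection models of Diggle and Kenward (1994) are anchored asymptotically for local departures from MAR. We show that this does not extend to fixed departures, even when $S=F$.

Let baseline be normal. Given baseline and arm, let $Y$ be normal with a visit-specific linear mean and a *known* covariance matrix, so that $S=F$. A patient seen at visit $j-1$ remains at visit $j$ with probability
$$G(w_j^T\eta+\gamma Y_j).\tag{8}$$
Here $G$ is the inverse logit, probit or complementary log-log link. The vector $w_j$ is affine in the arm indicator and the earlier measurements, and no component of $\eta$ is redundant. The analyst fixes $\gamma$, and estimates $\eta$ together with the mean parameters.

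**Proposition 2.** *Suppose that the data follow (8) with $\gamma\ne0$. Let $Q$ and $P$ be the limiting inverse-information covariance matrices for $\theta$ from this model and from the MAR analysis of the same data. Then $Q(x)<P(x)=V_{\rm anch}(x)$ for every contrast.*

**Proof:** Appendix B.4. $\square$

The extra information comes from the dropout indicators, which under (8) carry information about the means. We make no claim about the direction of the inequality when the covariance matrix is estimated.

## 5. Numerical Study

We evaluate the limits for the asthma design simulated by CCK. There are two follow-up visits and the reference arm is complete. A proportion $\pi/2$ of active patients have $D=\delta(1,2)^T$, and a further $\pi/2$ have $D=\delta(0,1)^T$. Thus
$$\Omega=\begin{pmatrix}0.4&0.1\\0.1&0.5\end{pmatrix},\qquad \operatorname{cov}(D)=\delta^2\left\{\frac\pi2\begin{pmatrix}1&2\\2&5\end{pmatrix}-\frac{\pi^2}4\begin{pmatrix}1&3\\3&9\end{pmatrix}\right\}.$$
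Treatment has an effect at visit 2, so Theorem 2(a) applies.

**Table 1.** Large-sample values, calculated from Proposition 1 and Theorems 1 and 2.

| $\pi$ | $\delta$ | $\kappa$ | $\tau$ | Shortfall of Rubin's variance at visit 3 | Smallest defect over contrasts | Lower bound $1-1/\kappa$ over $\mathcal G$ |
|---|---|---|---|---|---|---|
| 0.2 | −0.5 | 1.066 | 1.102 | 1.0% | 0.2% | 6.2% |
| 0.2 | −1 | 1.066 | 1.403 | 3.2% | 0.5% | 6.2% |
| 0.4 | −0.5 | 1.185 | 1.160 | 3.4% | 0.6% | 15.6% |
| 0.4 | −1 | 1.185 | 1.617 | 9.5% | 2.0% | 15.6% |
| 0.5 | −0.5 | 1.286 | 1.172 | 4.8% | 1.0% | 22.2% |
| 0.5 | −1 | 1.286 | 1.660 | 13.3% | 3.1% | 22.2% |

For contrasts of means the unavoidable error is small in this design, and Appendix A offers a real gain. In the last row, Rubin's variance is 13.3% too small at the final visit. The modified procedure is never information-positive, and discards at most about 3.1% of the anchored information for any contrast. No method gives comparable accuracy over all the endpoints in $\mathcal G$.

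## 6. Discussion

Work on anchoring since CCK has followed two main lines. The first extends the approximation to other outcomes, such as censored data (Atkinson et al., 2021). Burger (2026) points out that the existing theory does not cover his method for bounded discrete scores. The second concerns whether the anchored or the repeated-sampling variance should be reported (Wolbers et al., 2022; Bartlett, 2023; Cro et al., 2024). Tang (2017) and Nordland et al. (2026) give estimators of the repeated-sampling variance.

As far as we know, anchoring has been studied for one estimand at a time, and no lower bound for simultaneous anchoring has been given. Our bounds hold on either side of the debate, since both kinds of variance are quadratic forms.

The constant in Theorem 1 has a classical ancestor. Karamata (1948) showed that, for positive random variables $U$ and $V$ whose ranges have ratios $\kappa$ and $\tau$, the quantity $E(UV)/(EU\,EV)$ lies between $1-\varepsilon$ and $(1-\varepsilon)^{-1}$. When $F^{-1}P$ and $F^{-1}S$ commute, this bounds the defect of the obvious candidate $PF^{-1}S$ by $1-(1-\varepsilon)^2$. Rule (5) halves that bound on the logarithmic scale and needs no commutativity.

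The proofs also borrow some standard ideas. Theorem 1(a) starts from the variance–covariance argument for Grüss-type inequalities (see Bourin, 2006). The gain from recentring resembles that in the inequality of Buzano (1974). Theorem 1(b) uses Chebyshev alternation. The concavity behind Proposition 2 is familiar from grouped and binary data (Pratt, 1981).

Two questions remain. We do not claim that $\sqrt5-2$ is the best constant in Theorem 1(c). Also, although Theorem 1 holds under any dropout mechanism, our comparison with Rubin's rules assumes dropout completely at random.

In practice, a claim that an analysis is information-anchored should name the estimands to which it applies. Where a joint covariance matrix is needed, (5) supplies one and (3) bounds its error.

## Appendix A: Algorithm for Attaining $Q^*$ with the $\delta$-Method

1. Create $K$ imputations under MAR and fit the ANCOVA jointly at all visits. Let $\hat F$ and $\hat P$ be $n$ times the within-imputation and total covariance matrices.
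2. Add the fixed offsets to the same imputations and refit. Let $\hat S$ and $\hat T$ be $n$ times the new within-imputation and total covariance matrices.
3. Calculate $\hat Q^*$ from (5). Obtain $\hat R$ from $\hat Q^*-\hat T$ by replacing any negative eigenvalues by zero.
4. For $k=1,\dots,K$, draw $\zeta_k\sim N(0,\hat R/n)$ independently. At each visit $j$ where a proportion $\hat\pi_j>0$ of the active arm is imputed, add $\zeta_{k,j}/\hat\pi_j$ to every imputed active value in data set $k$.
5. Refit and combine by Rubin's rules.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Up to a factor $1+o_p(1)$, ANCOVA reports $2/n$ times the pooled residual covariance matrix. That matrix tends to $\Omega$ under the primary assumption. Under the sensitivity assumption it tends to $\Omega+\operatorname{cov}(D)/2$, because $D$ is independent of the on-treatment measurements. This gives $F$ and $S$.

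Write $Y$ as $\mu_z$, plus its regression on centred baseline, plus $Le$, where $e$ is standard normal. Since $L$ is lower triangular, a patient seen up to visit $j$ reveals $e_2,\dots,e_j$. The information per patient about $\mu_z$ is therefore $L^{-T}\operatorname{diag}(p_{z,j})L^{-1}$. As dropout is independent of the measurements, $\mu_z$ is orthogonal to the slope and covariance parameters. Inverting and adding over the arms gives $P$.

For proper MI from the correct MAR model, the total and within-imputation matrices tend to the observed-data and full-data covariances, $P$ and $F$ (Rubin, 1987; Wang and Robins, 1998). The between-imputation matrix thus tends to $P-F$. Fixed offsets add the same vector to all $K$ estimates, so they leave this matrix unchanged. They change the within-imputation limit to $S$. Hence $T=S+P-F$, and division by (1) gives (4). $\square$

### B.2 Proof of Theorem 1

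A linear change of coordinates does not alter $r_Q$. Multiplying $P$, $S$ or $F$ by a positive constant rescales $V_{\rm anch}$ and $Q^*$ equally, and leaves $\kappa$, $\tau$ and all defects unchanged. We also use the identity
$$1-\varepsilon=\frac{(\sqrt\kappa+\sqrt\tau)^2}{(1+\sqrt{\kappa\tau})^2}=\frac{1+\cosh(a-b)}{1+\cosh(a+b)}.\tag{9}$$

**Part (a).** We may take $F=I$ and $\alpha=\beta=1$. The eigenvalues of $P$ then lie in $[e^{-a},e^a]$, and those of $S$ lie in $[e^{-b},e^b]$. The numerator of (5) becomes
$$H=\cosh(a)P+\cosh(b)S+\tfrac12(PS+SP)-I.$$

Fix a unit vector $x$, and put $U=P(x)$ and $V=S(x)$, so that $V_{\rm anch}(x)=UV$. The matrix $(e^aI-P)(P-e^{-a}I)$ is positive semi-definite, and hence
$$\|Px-Ux\|^2=x^TP^2x-U^2\le 2U\cosh a-1-U^2=:\xi^2.$$
Similarly, $\|Sx-Vx\|^2\le 2V\cosh b-1-V^2=:\chi^2$. Take $\xi,\chi\ge0$.

By the Cauchy–Schwarz inequality, $|x^TPSx-UV|\le\xi\chi$. Therefore $H(x)$ lies between the two numbers
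$$h_\pm=U\cosh a+V\cosh b+UV-1\pm\xi\chi.$$
Define the planar vectors
$$u=\left(\frac\xi U,\ \cosh a-\frac1U\right),\qquad v_\pm=\left(\mp\frac\chi V,\ \cosh b-\frac1V\right).$$
Direct expansion gives $\|u\|^2=\cosh^2a-1$, $\|v_\pm\|^2=\cosh^2b-1$ and
$$\frac{h_\pm}{UV}=1+\cosh a\cosh b-u\cdot v_\pm.$$
Since $|u\cdot v_\pm|\le\sinh a\sinh b$, we obtain
$$1+\cosh(a-b)\le\frac{H(x)}{UV}\le1+\cosh(a+b).$$
Together with (9), this proves (a).

**Part (b).** Diagonalise $P$ and $S$ simultaneously, and rescale the coordinates so that $P_{11}S_{11}=P_{22}S_{22}$. Then scale all three matrices to have determinant 1. This gives $S=P^{-1}$.

For $x=(\cos\phi,\sin\phi)^T$, put $\omega=(\cos2\phi,\sin2\phi)^T$. There are scalars $u_0,v_0>0$ and planar vectors $u,v$ such that
$$P(x)=u_0+u\cdot\omega,\qquad S(x)=u_0-u\cdot\omega,\qquad F(x)=v_0+v\cdot\omega,$$
with $u_0^2-\|u\|^2=v_0^2-\|v\|^2=1$. The half-traces of $F^{-1}P$ and $F^{-1}S$ are
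$$\cosh a=u_0v_0-u\cdot v,\qquad \cosh b=u_0v_0+u\cdot v.\tag{10}$$

Take $Q_0=F^{-1}$, so that $Q_0(x)=v_0-v\cdot\omega$. Then
$$r_{Q_0}(x)=\frac{\omega^T(v_0^2I-vv^T)\,\omega}{\omega^T(u_0^2I-uu^T)\,\omega}.$$
The minimum $m_0$ and maximum $M_0$ of this ratio are the generalised eigenvalues of the two matrices shown. Their determinants are $v_0^2$ and $u_0^2$, and the adjugate of the second is $I+uu^T$. Using (10),
$$m_0M_0=\frac{v_0^2}{u_0^2}=\frac{(\cosh a+\cosh b)^2}{4u_0^4},\qquad m_0+M_0=\frac{1+u_0^2v_0^2-(u\cdot v)^2}{u_0^2}=\frac{1+\cosh a\cosh b}{u_0^2}.$$
The two numbers $\{1+\cosh(a\mp b)\}/(2u_0^2)$ have this product and this sum. By (9), $m_0/M_0=1-\varepsilon$.

Rotating $x$ through a right angle changes $\omega$ to $-\omega$, and so leaves $r_{Q_0}$ unchanged. The maximum is therefore attained on an orthonormal basis $x_1,x_2$, and the minimum on an orthonormal basis $x_3,x_4$.

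Now let $Q$ be positive semi-definite, and let $m$ and $M$ be the least and greatest of the four values $r_Q(x_i)$. We have $Q(x_i)=Q_0(x_i)\,r_Q(x_i)/r_{Q_0}(x_i)$. Summing over each basis in turn gives
$$\frac m{m_0}\operatorname{tr}Q_0\le\operatorname{tr}Q\le\frac M{M_0}\operatorname{tr}Q_0.$$
Hence $m\le(1-\varepsilon)M$.

**Part (c).** The upper bound follows from (a), which also gives exact anchoring if $\kappa=1$ or $\tau=1$. So suppose that $\kappa,\tau>1$. Define
$$\varphi(x)=\frac{\log\{P(x)/F(x)\}}{\log\kappa},\qquad \psi(x)=\frac{\log\{S(x)/F(x)\}}{\log\tau}.$$
Each has a range of length 1. Put $\Pi(x,y)=\{\varphi(x)-\varphi(y)\}\{\psi(x)-\psi(y)\}$ and $c=\max_{x,y}|\Pi(x,y)|$, so that $c\le1$.

Let $x_-$ and $x_+$ minimise and maximise $\varphi$, and let $y_-$ and $y_+$ do the same for $\psi$. Then
$$\Pi(x_+,x_-)=\psi(x_+)-\psi(x_-),\qquad \Pi(y_+,y_-)=\varphi(y_+)-\varphi(y_-).$$
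Expanding the products shows that
$$\Pi(x_+,y_-)+\Pi(x_-,y_+)-\Pi(x_+,y_+)-\Pi(x_-,y_-)=1+\Pi(x_+,x_-)\,\Pi(y_+,y_-).$$
Thus $4c\ge1-c^2$, which gives $c\ge\sqrt5-2$.

A pair attaining $c$ is linearly independent, and so spans a plane. On that plane the analogues of $a$ and $b$ are at least $c_1a$ and $c_2b$, for some $c_1,c_2\in(0,1]$ with $c_1c_2=c$.

Write $\Lambda(a,b)=-\log(1-\varepsilon)$. By (9), $\Lambda$ is symmetric, $\Lambda(0,b)=0$, and
$$\frac{\partial\Lambda}{\partial a}=\frac{2\sinh b}{\cosh a+\cosh b}.$$
So $\Lambda$ is non-decreasing and concave in each argument on $[0,\infty)$. It follows that $\Lambda(c_1a,c_2b)\ge c\Lambda(a,b)$. Applying (b) on the plane gives
$$\operatorname{def}(Q)\ge1-(1-\varepsilon)^c\ge c\,\varepsilon.\qquad\square$$

### B.3 Proof of Theorem 2

We first record a fact about rare events. Fix a normal law, and let $Z$ be the standardised baseline. Let $h$ be the indicator of an event whose probability $q$ tends to zero. Then $\{E(hZ)\}^2\le qE(hZ^2)=o(q)$, and so
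$$\min_c\operatorname{var}(h-cY_1)=q-q^2-\{E(hZ)\}^2\sim q.\tag{11}$$

**Part (a).** For $Q=S$ we have $r_Q=F/P$, whose defect is $1-1/\kappa_{\mathcal G}$. For the lower bound we may assume that $\kappa_{\mathcal G}>1$.

Let $D_0$ be a value of $D$ that has positive probability and puts $\mu_1+D_0$ outside the segment. By strict separation, there is a vector $u$ with
$$u^T(\mu_1+D_0)>\max(u^T\mu_0,\ u^T\mu_1).$$
Put $h_t=1\{u^TY>t\}$, and let $q_t$ be its mean among active patients shifted by $D_0$. The three normal laws give $u^TY$ the same variance, so $F(h_t)=o(q_t)$ as $t\to\infty$. Conditioning on $D$ and using (11) gives
$$S(h_t)\ge\Pr(D=D_0)\,q_t\{1-o(1)\}.$$
The rescaled endpoint $\tilde h_t=h_t/\{F(h_t)S(h_t)\}^{1/4}$ therefore has $F(\tilde h_t)\to0$ and $S(\tilde h_t)\to\infty$. Since $P\le CF$, also $P(\tilde h_t)\to0$.

Fix $k\in(1,\kappa_{\mathcal G})$. Choose $g_0,g_1\in\mathcal G$ such that $P/F$ at $g_1$ exceeds $k$ times its value at $g_0$. The square roots of $P$, $F$ and $S$ are norms, so
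$$P(g_1+\tilde h_t)\to P(g_1),\qquad F(g_1+\tilde h_t)\to F(g_1),\qquad S(g_1+\tilde h_t)\to\infty.$$
For large $t$, the endpoints $g_0$ and $g_1+\tilde h_t$ thus span a plane whose parameters satisfy $\kappa_t\ge k$ and $\tau_t\to\infty$. By Theorem 1(b) and the monotonicity of $\varepsilon$,
$$\operatorname{def}(Q)\ge\varepsilon(k,\tau_t)\to1-1/k.$$
Now let $k$ increase to $\kappa_{\mathcal G}$.

**Part (b).** We identify events with their indicators. Under the on-treatment law, put $c_t=\Pr(Y_J>t)$ and $q_t=\Pr(Y_J+\delta>t)$, so that $c_t=o(q_t)$. Let $t_J=t\to\infty$, and choose $t_2$ so that $\Pr(A_2)=\sqrt{c_tq_t}$.

First consider $A_J$. By (11), $F(A_J)\sim2c_t$. By (7),
$$P(A_J)-F(A_J)=2(\kappa-1)\left[c_t-E\{\Pr(A_J\mid Y_1,\dots,Y_{J-1})^2\}\right].$$
The expectation is the probability that two conditionally independent copies of $Y_J$ both exceed $t$. Their average has a smaller variance than $Y_J$, so this probability is $o(c_t)$. Hence $P(A_J)/F(A_J)\to\kappa$.

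Next consider $A_2\cup A_J$. It differs from the fully observed event $A_2$ on a set of probability at most $c_t$. For this endpoint, therefore, $P-F\le2(\kappa-1)c_t$, while $F\sim2\sqrt{c_tq_t}$. Hence $P/F\to1$.

Finally, $Y_2$ is not shifted, so $S(A_2\setminus A_J)\le2\Pr(A_2)=o(q_t)$. As in (a), $S(A_J)\ge\pi q_t\{1-o(1)\}$. It follows that $S(A_2\cup A_J)\sim S(A_J)$.

After division by $S(A_J)$, the anchored variances of $A_J$, $A_2\cup A_J$ and $A_2\setminus A_J$ thus tend to $\kappa$, 1 and 0. The first indicator is the difference of the other two, so
$$\sqrt{Q(A_J)}\le\sqrt{Q(A_2\cup A_J)}+\sqrt{Q(A_2\setminus A_J)}.$$
Dividing by $\sqrt{S(A_J)}$ and taking limits gives $\kappa\inf r_Q\le\sup r_Q$, where the extremes are over these endpoints. $\square$

### B.4 Proof of Proposition 2

Put $X=(1,Y_1,z)^T$. Because the covariance matrix is known, we can reparametrise the means linearly so that the conditional mean $m_j$ of $Y_j$ given the past is $X^T\nu_j$ plus a known function of the past. Let $s_j^2$ be the conditional variance, and put $\sigma_j=|\gamma|s_j$.

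A patient's log-likelihood is the MAR log-likelihood plus two kinds of term. Each attended visit contributes $\log G(w_j^T\eta+\gamma Y_j)$. The first missed visit contributes $\log\bar G_j(w_j^T\eta+\gamma m_j)$, where
$$\bar G_j(t)=E\{1-G(t+\sigma_jZ)\},\qquad Z\sim N(0,1).$$

For each of the three links, $\log G$ and $\log(1-G)$ have strictly negative second derivatives. Differentiation gives
$$(\log\bar G_j)''(t)=\frac{\operatorname{var}(W)-\sigma_j^2}{\sigma_j^4},$$
where $W$ has density proportional to $\{1-G(y)\}\exp\{-(y-t)^2/(2\sigma_j^2)\}$. Brascamp and Lieb (1976) show that a density $e^{-\Psi}$ with $\Psi''>0$ has variance at most $E(1/\Psi'')$. Here $\Psi''>\sigma_j^{-2}$, so $(\log\bar G_j)''<0$.

The information matrix for $(\nu,\eta)$ is therefore $\operatorname{diag}(I_{\rm MAR},0)+N$. In a direction $(v,u)$, the quadratic form of $N$ is a sum over visits of positively weighted expectations of
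$$(w_j^Tu)^2\qquad\text{and}\qquad(w_j^Tu+\gamma X^Tv_j)^2.$$
The weights are positive for every history, since staying and leaving both have positive probability. If the form vanishes, the first terms force $u=0$, and the second then force every $v_j=0$. So $N$ is positive definite.

After eliminating $\eta$, the information for $\nu$ is $I_{\rm MAR}$ plus a Schur complement of $N$, which is also positive definite. Inverting, and restricting to the treatment effects, gives $Q(x)<P(x)$. $\square$
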